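# Optimal damping of vibrational systems with few dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the mixed $H_2$ norm of a vibrational system over all damping matrices of rank at most $k$. For every system we bound the optimum from below by a sum of inverse frequency gaps, with the best possible constant. Assigning the modes to the dampers cyclically is always optimal up to a logarithmic factor. For large systems with a regular frequency distribution we prove that this assignment is asymptotically optimal, and we calculate the leading term of the optimum exactly. We also treat the $n$-mass oscillator and the positioning of grounded dampers.

## 1 Introduction

This paper asks how well $k$ dampers can calm the vibrational system
$$M\ddot q+D\dot q+Kq=f .$$
The mass matrix $M$ and the stiffness matrix $K$ are real, positive definite and of order $n$. We write $0<\omega_1\le\dots\le\omega_n$ for the undamped eigenfrequencies. Each damper contributes a positive semidefinite matrix of rank one to $D$. We neglect internal damping, so $k$ dampers give $\operatorname{rank}D\le k$, whatever their positions and viscosities.

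Our criterion is the square $J_p$ of the $p$-mixed $H_2$ norm of Nakić, Tomljanović and Truhar [1], with all modes taken into account. It interpolates between the squared $H_2$ norm ($p=0$) and the total average energy ($p=1$). Without a rank constraint the optimum is known:
$$\inf_{D\ge0}J_p(D)=\sqrt{2p(1+p)}\,\operatorname{Tr}\Omega^{-1},\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n).\tag{1}$$
This was proved by Cox, Nakić, Rittmann and Veselić [2] for $p=1$, and in [1] for $p<1$. For $p>0$ the minimizer is modal and needs $n$ dampers, whereas in applications $k\ll n$.

For $k=1$ there is an explicit formula for $J_1$, due to Veselić [3], which was used in [4] to position one damper. Several dampers have been treated numerically, most recently in [5, 6, 7], without a guarantee of global optimality. We know of no earlier result that determines even the order of magnitude of
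$$J_{p,k}=\inf\{J_p(D):D\ge0,\ \operatorname{rank}D\le k\}$$
for $1<k\ll n$.

We will show that $J_{p,k}$ is governed by
$$\Sigma_k=\sum_{j=1}^{n-k}\frac1{\omega_{j+k}-\omega_j}.$$
For every system, every $k\le n$ and every $p\in[0,1]$,
$$(1+p)\pi\Sigma_k\le J_{p,k}\le36(1+p)\log\lceil n/k\rceil\,\Sigma_k+5\sqrt p\operatorname{Tr}\Omega^{-1}.\tag{2}$$
Neither the constant $\pi$ nor the order of the logarithm can be improved. Our main result solves the problem asymptotically. If the frequencies are regularly distributed in $[0,1]$ with density $\rho$, and $k=o(n)$, then
$$J_{p,k}\sim(1+p)\frac{\pi n^2}{k}\int_0^1\rho\sqrt{\rho^2+\frac{\nu^2}{1-x^2}}\,dx,$$
where $\nu$ solves one scalar equation. This value is reached by letting the $l$-th damper act only on the modes $l,l+k,l+2k,\dots$.

The lower bounds hold for every choice of positions. The matching upper bounds allow arbitrary damper geometry, as in [1, 2]. For grounded dampers we reach the lower bound only up to logarithmic factors, and only under an assumption on the mode shapes.

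Section 2 expresses the criterion through a scattering matrix. Sections 3 and 4 prove the two halves of (2), and Section 5 proves the asymptotic formula. Section 6 treats the $n$-mass oscillator and grounded dampers.

## 2 Mixed norm and the scattering matrix

Choose $\Phi$ with $\Phi^*M\Phi=I$ and $\Phi^*K\Phi=\Omega^2$. From now on $D$ stands for $\Phi^*D\Phi$, and we use the linearization
$$A=A(D)=\begin{bmatrix}0&\Omega\\-\Omega&-D\end{bmatrix},\qquad A_0=A(0).$$
Recall that $A$ is stable if and only if $\ker D$ contains no eigenvector of $\Omega$.

**Definition 2.1.** For stable $A$ and $0\le p\le1$, let $J_p(D)=\operatorname{Tr}X$, where $AX+XA^*=-\operatorname{diag}(pI,I)$. For unstable $A$, let $J_p(D)=\infty$.

**Proposition 2.2.** *With $\tau=\operatorname{Tr}(\Omega^{-2}D)$ we have $J_p=(1+p)J_0+p\tau/2$.*

*Proof.* Let $A$ be stable and $A^*Y+YA=-I$. Then $J_p=p\operatorname{Tr}Y_{11}+\operatorname{Tr}Y_{22}$. The first block row of this equation gives
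$$\Omega^{-1}Y_{12}+Y_{12}^*\Omega^{-1}=\Omega^{-2},\qquad Y_{11}\Omega=\Omega Y_{22}+Y_{12}D.$$
Hence $\operatorname{Tr}Y_{11}-\operatorname{Tr}Y_{22}=\operatorname{Tr}(\Omega^{-1}Y_{12}D)=\tau/2$. ∎

By continuity, it suffices to prove lower bounds for stable $A$ with $\operatorname{rank}D=k$. Write $D=GG^*$ with $G\in\mathbb R^{n\times k}$. For $\operatorname{Im}z\ge0$ put
$$B=\begin{bmatrix}0\\G\end{bmatrix},\qquad R(z)=(-iz-A)^{-1},\qquad S(z)=I-2B^*R(z)B.$$
Since $A=A_0-BB^*$, the resolvent identity gives
$$S=(I+iW)(I-iW)^{-1},\qquad W(z)=zG^*(\Omega^2-z^2)^{-1}G.$$
Thus $S$ is unitary on $\mathbb R$, it is analytic and contractive in the upper half-plane, and $S(0)=I$.

For real $t$ let $Q(t)=-iS(t)^*S'(t)$. This is Smith's time-delay matrix [8]. Its connection with the decay of $\|e^{tA}\|_F^2$ is known in scattering theory (see [9]), and we derive the form that we need. The Poisson kernel is denoted by $P_z(t)=\operatorname{Im}z/(\pi|t-z|^2)$.

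**Proposition 2.3.** *We have $Q(t)>0$, $Q(-t)=\overline{Q(t)}$, $\operatorname{Tr}Q(0)=2\tau$ and*
$$4\pi J_0=\int_0^\infty\operatorname{Tr}Q^2\,dt-\pi\tau.\tag{3}$$
*There are points $z_1,\dots,z_{2n}$ in the upper half-plane such that*
$$\det S(z)=\prod_j\frac{z-z_j}{z-\bar z_j},\qquad \operatorname{Tr}Q=2\|B^*R\|_F^2=2\pi\sum_jP_{z_j}.\tag{4}$$

*Proof.* We have $R'=iR^2$, and on the real line
$$R+R^*=2R^*BB^*R=2RBB^*R^*.$$
It follows that $S^*B^*R=-B^*R^*$ and $Q=2B^*R^*RB$. This gives the first two claims, and also $\|Q\|_F=\|R+R^*\|_F$ and $\operatorname{Tr}Q=2\|B^*R\|_F^2$. The third claim follows from $Q(0)=2W'(0)$.

Since $\int_{\mathbb R}R^2\,dt=0$, Plancherel's theorem yields
$$J_1=\frac1{2\pi}\int_{\mathbb R}\|R\|_F^2=\frac1{4\pi}\int_{\mathbb R}\|R+R^*\|_F^2=\frac1{2\pi}\int_0^\infty\operatorname{Tr}Q^2 .$$
Proposition 2.2 now gives (3). Finally, $\det S=\det(-iz+A^*)/\det(-iz-A)$, and $\operatorname{Tr}Q$ is the derivative of $\arg\det S$. This proves (4). ∎

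The undamped frequencies prescribe when the eigenvalues of $S$ pass through $-1$. Let $\phi(t)=\int_0^t\operatorname{Tr}Q$ and $N(t)=\#\{j:\omega_j\le t\}$.

**Proposition 2.4.** *There are continuous, piecewise analytic, strictly increasing functions $\theta_j$ on $[0,\infty)$, $j\in\mathbb Z$, with the following properties.*

1. *$\theta_{j+1}\le\theta_j$ and $\theta_{j+k}=\theta_j-2\pi$.*
2. *The functions $\theta_1,\dots,\theta_k$ vanish at $0$, their sum is $\phi$, and $e^{i\theta_1},\dots,e^{i\theta_k}$ are the eigenvalues of $S$.*
3. *$\sum_{l=1}^k(\theta_l')^2\le\operatorname{Tr}Q^2$ almost everywhere.*
4. *$\theta_j(\omega_j)=\pi$ for $j=1,\dots,n$.*

*Moreover,*
$$|\phi-2\pi N|\le\pi k,\qquad \phi(\omega_k)\le3\pi k.\tag{5}$$

*Proof.* The analytic unitary family $S(t)$ has analytic eigenvalues $e^{i\psi_l(t)}$, with $\psi_l(0)=0$, and analytic orthonormal eigenvectors $v_l(t)$ [10, Chapter II]. Differentiation gives $\psi_l'=v_l^*Qv_l>0$.

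Enumerate the numbers $\psi_l(t)+2\pi m$, $m\in\mathbb Z$, in nonincreasing order as $\theta_j(t)$. Fix the shift of the index by requiring $\theta_1+\dots+\theta_k=\sum_l\psi_l$. This gives properties 1–3.

The equation $S(t)v=-v$ means $B^*RBv=v$. The maps $v\mapsto RBv$ and $x\mapsto B^*x$ are mutually inverse between its solution space and $\ker(it+A_0)$. Hence, for $t>0$, the number of indices with $\theta_j(t)=\pi$ is the multiplicity of $t$ among the frequencies. As $\theta_j\ge2\pi$ for $j\le0$, the ordering gives property 4, and $\theta_{n+1}$ never reaches $\pi$.

Consequently $\theta_{N+1},\dots,\theta_{N+k}$ lie in $[-\pi,\pi)$, and their sum is $\phi-2\pi N$. Also $\theta_l(\omega_k)\le\theta_0(\omega_k)=3\pi$ for $l\ge1$. This proves (5). ∎

## 3 Lower bounds for $k$ dampers

If $\omega_{j+k}=\omega_j$ for some $j$, then no $D$ of rank at most $k$ makes $A$ stable. We therefore assume $\Sigma_k<\infty$.

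**Theorem 3.1.** *For all $k\le n$ and $p\in[0,1]$,*
$$J_{p,k}\ge(1+p)\pi\Sigma_k\ge(1+p)\frac{\pi(n-k)^2}{k\,\omega_n}.$$
*In the notation of Section 2 we also have*
$$8\pi J_0(D)\ge\int_{|t|>\omega_k}\operatorname{Tr}Q^2\,dt.\tag{6}$$

*Proof.* We first absorb the negative term in (3). Integrate $z^{-2}\operatorname{Tr}(I-S(z)^m)$ around the upper half-plane. Its residue at $0$ is $-2im\tau$, so taking real parts gives
$$\sum_{l=1}^k\int_0^\infty\frac{1-\cos m\theta_l}{t^2}\,dt=\pi m\tau,\qquad m=1,2.$$
Since $(1-\cos\theta)^2=2(1-\cos\theta)-\frac12(1-\cos2\theta)$, we obtain
$$\sum_{l=1}^k\int_0^\infty\frac{(1-\cos\theta_l)^2}{t^2}\,dt=\pi\tau .$$
Integration by parts, with $\theta_l(0)=0$ and $\theta_l(\omega_l)=\pi$, shows that
$$0\le\int_0^{\omega_l}\Big(\theta_l'-\frac{\sin\theta_l}t\Big)^2=\int_0^{\omega_l}(\theta_l')^2-\int_0^{\omega_l}\frac{(1-\cos\theta_l)^2}{t^2}-\frac4{\omega_l}.$$
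Moreover, $\int_{\omega_l}^\infty(1-\cos\theta_l)^2t^{-2}\le4/\omega_l$. Hence
$$\pi\tau\le\sum_{l=1}^k\int_0^{\omega_l}(\theta_l')^2 .$$
By (3) and Proposition 2.4, this implies both (6) and
$$4\pi J_0\ge\sum_{l=1}^k\int_{\omega_l}^\infty(\theta_l')^2 .$$

If $j\equiv l\pmod k$, then $\theta_l$ increases by exactly $2\pi$ on $[\omega_j,\omega_{j+k}]$. By the Cauchy–Schwarz inequality this interval contributes at least $4\pi^2/(\omega_{j+k}-\omega_j)$. Thus $J_0\ge\pi\Sigma_k$, and $J_p\ge(1+p)J_0$ by Proposition 2.2. The remaining inequality follows from Cauchy–Schwarz and $\sum_j(\omega_{j+k}-\omega_j)\le k\omega_n$. ∎

With a smaller constant, the bound holds even if the dampers are replaced by arbitrary active devices.

**Proposition 3.2.** *Let $G\in\mathbb R^{n\times k}$. For $j=1,\dots,n$ let $f_j$ be any real, locally integrable control, and let*
$$\ddot q_j+\Omega^2q_j=Gf_j,\qquad q_j(0)=0,\quad\dot q_j(0)=e_j.$$
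*Then $\sum_j\int_0^\infty(\|\Omega q_j\|^2+\|\dot q_j\|^2)\ge\Sigma_k/\pi$.*

*Proof.* Assume that the sum is finite, and extend each $q_j$ by zero. Let $V(t)$ be the matrix whose columns are their Fourier transforms. The sum equals $\frac1\pi\int_0^\infty\|(\Omega^2+t^2)^{1/2}V\|_F^2\,dt$.

Projecting the equations onto $(\operatorname{ran}G)^\perp$ shows that $V-(\Omega^2-t^2)^{-1}$ has rank at most $k$ almost everywhere. By the Eckart–Young theorem, the integrand is at least the sum of the $n-k$ smallest of the numbers
$$\frac{\omega_j^2+t^2}{(\omega_j^2-t^2)^2}\ge\frac1{2(t-\omega_j)^2}.$$
On the right-hand side, the index $j$ may be counted among the $n-k$ smallest whenever $t>(\omega_j+\omega_{j+k})/2$. Integration gives the claim. ∎

*Remark 3.3.* Any subset of the modes satisfies an equation of the same form. Proposition 3.2 therefore also bounds the criterion of [1] for selected frequencies, with $\Sigma_k$ formed from those frequencies.

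## 4 Cyclic damping

The proof of Theorem 3.1 suggests that each damper should serve every $k$-th mode.

**Definition 4.1.** A damping matrix is *cyclic* if $D=\sum_{l=1}^kb_lb_l^*$, where $b_l$ is supported on the class $\{l,l+k,l+2k,\dots\}$.

For such $D$ the system decouples, and $J_p$ is the sum of the contributions of the classes. Consider one class, with distinct frequencies $\mu_1,\dots,\mu_m$. Let $d_i>0$ be the squares of the entries of its vector. Veselić's formula for $J_1$ ([3], stated in [4, (35)–(37)]) and Proposition 2.2 give
$$J_0=\sum_i\frac{1+\eta_i^2}{d_i}+\sum_{i\ne j}d_j\frac{2\mu_i^2+\mu_j^2}{(\mu_i^2-\mu_j^2)^2},\qquad \eta_i=\sum_{j\ne i}\frac{\mu_id_j}{\mu_j^2-\mu_i^2},\tag{7}$$
and $\tau=\sum_id_i/\mu_i^2$. Both expressions are convex in $d$, so optimizing over cyclic damping amounts to $k$ independent convex problems. We will often use
$$|\eta_i|\le\sum_{j\ne i}\frac{d_j}{|\mu_i-\mu_j|},\qquad\frac{2\mu_i^2+\mu_j^2}{(\mu_i^2-\mu_j^2)^2}\le\frac2{(\mu_i-\mu_j)^2}.\tag{8}$$

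**Theorem 4.2.** *The infimum of $J_p$ over cyclic damping matrices is at most*
$$36(1+p)\log\lceil n/k\rceil\,\Sigma_k+5\sqrt p\operatorname{Tr}\Omega^{-1}\le\big(12\log\lceil n/k\rceil+4\big)J_{p,k}.$$

*Proof.* The displayed inequality follows from Theorem 3.1 and (1). A class with $m=1$ has infimum $\sqrt{2p(1+p)}/\mu_1$, so consider a class $\mu_1<\dots<\mu_m$ with $m\ge2$.

Let $s=\sum_i(\mu_{i+1}-\mu_i)^{-1}$, and let $\delta_i$ be the distance from $\mu_i$ to its nearest neighbour in the class. Then $\delta_i\ge1/s$ and $\sum_i1/\delta_i\le2s$. Put
$$\lambda=4\log m,\qquad a_i=\min(\delta_i,m/s),\qquad d_i=\min(a_i/\lambda,\ \mu_i/\sqrt p),$$
omitting the last entry if $p=0$.

The open intervals of length $a_j$ centred at $\mu_j$ are disjoint. Those with $j\ne i$ have total length at most $m(m-1)/s$, and their distance from $\mu_i$ is at least $1/(2s)$. By convexity, $a_j/|\mu_i-\mu_j|$ is at most the integral of $1/|t-\mu_i|$ over the $j$-th interval. Hence
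$$|\eta_i|\le\frac2\lambda\log\big(1+m(m-1)\big)\le1.$$
The same argument with lengths $\delta_j$ gives $\sum_{j\ne i}\delta_j(\mu_i-\mu_j)^{-2}\le4/\delta_i$. Since $\sum_i1/a_i\le3s$, formulas (7) and (8) yield
$$J_0\le\Big(6\lambda+\frac{16}\lambda\Big)s+2\sqrt p\sum_i\frac1{\mu_i}\le9\lambda s+2\sqrt p\sum_i\frac1{\mu_i}.$$
Also $p\tau\le\sqrt p\sum_i1/\mu_i$. Apply Proposition 2.2 and sum over the classes, noting that the numbers $s$ add up to $\Sigma_k$. ∎

## 5 Optimal damping of large systems

Theorem 3.1 makes little use of the analyticity of $S$. Since there are no frequencies above $\omega_n$, analyticity limits how small $S$ can be near $[-\omega_n,\omega_n]$. This is a restriction of the Bode–Fano type, familiar from broadband matching [11]. We now turn it into a second lower bound.

For $\nu>0$ and $r\ge0$ let
$$\Psi_\nu(r)=\inf_{u>0}\,(r^2\coth u+\nu^2u)=r\sqrt{r^2+\nu^2}+\nu^2\operatorname{arsinh}\frac r\nu .$$

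**Proposition 5.1.** *Let $\omega_n\le1$, $L\ge1$, $0<\beta\le1/2$ and $\nu>0$. For real $\sigma$ put $z(\sigma)=\tanh(\sigma+i\beta)$ and*
$$r(\sigma)=\frac1{n\cosh\sigma}\Big(\sum_{j=1}^n\big(P_{z(\sigma)}(\omega_j)+P_{z(\sigma)}(-\omega_j)\big)-\frac{3k}{\operatorname{Im}z(\sigma)}\Big)_+ .$$
*Then, with an absolute constant $C$,*
$$\Big(1+C\beta\big(L+\log\tfrac1\beta\big)\Big)J_{0,k}\ge\frac{\pi n^2}{2k}\Big(\int_{-L}^L\Psi_\nu(r(\sigma))\,d\sigma-\pi^2\nu^2\Big).$$

*Proof.* Let $A$ be stable with $\operatorname{rank}D=k$, and put $u(z)=-\frac1k\log|\det S(z)|\in(0,\infty]$.

*Step 1: a local inequality.* Fix $z=z(\sigma)$ and let $y=\operatorname{Im}z$. Take a singular value decomposition $S(z)=U\operatorname{diag}(s_l)V^*$ and put
$$c_l=\frac{s_l}{1+s_l^2},\qquad H=V\operatorname{diag}(c_l)U^*,\qquad F(t)=I-HS(t)-(HS(t))^* .$$
Since $\|H\|\le1/2$, we have $0\le F\le2I$. By unitarity,
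$$\operatorname{Tr}F^2=k-4\operatorname{Re}\operatorname{Tr}(HS)+2\operatorname{Re}\operatorname{Tr}\big((HS)^2\big)+2\|H\|_F^2 .$$
The right-hand side extends to a bounded harmonic function. The Poisson formula and the concavity of $\tanh$ on $[0,\infty]$ give
$$\int P_z\operatorname{Tr}F^2=\sum_l\frac{1-s_l^2}{1+s_l^2}=\sum_l\tanh(-\log s_l)\le k\tanh u(z).\tag{9}$$

Next, $\operatorname{Tr}(QF)=\operatorname{Tr}Q-2\operatorname{Re}\operatorname{Tr}(-iHS')$. We use three estimates.

- The Poisson integral of the last term has modulus at most $k\|S'(z)\|\le k/y$, by Cauchy's estimate.
- By (5) and integration by parts, $\int P_z\operatorname{Tr}Q$ differs from $2\pi\sum_j(P_z(\omega_j)+P_z(-\omega_j))$ by at most $\pi k\int|P_z'|=2k/y$.
- By (5), $\int_{|t|\le\omega_k}P_z\operatorname{Tr}(QF)\le4\phi(\omega_k)/(\pi y)\le12k/y$.

Since $15<6\pi$ and $\operatorname{Tr}(QF)\ge0$, they show that
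$$\int_{|t|>\omega_k}P_z\operatorname{Tr}(QF)\ge2\pi n\,r(\sigma)\cosh\sigma .$$
The Cauchy–Schwarz inequality and (9) now give
$$\frac1{\cosh^2\sigma}\int_{|t|>\omega_k}P_z\operatorname{Tr}Q^2\ge\frac{4\pi^2n^2}k\,r(\sigma)^2\coth u(z).\tag{10}$$

*Step 2: a constraint on $u$.* By (4), $\phi(\infty)=2\pi n$. Hence (5) gives
$$\sum_j\int_{|t|>1}P_{z_j}=\frac{\phi(\infty)-\phi(1)}\pi\le k .$$
The function $\tanh$ maps the strip $0<\operatorname{Im}\zeta<\pi/2$ conformally onto the upper half-plane. The upper edge of the strip corresponds to $|t|>1$. If the preimage of $z_j$ has height $\beta_j$, then $\int_{|t|>1}P_{z_j}=2\beta_j/\pi$. Thus $\sum_j\beta_j\le\pi k/2$.

By (4), $ku$ is the sum of the Green functions with poles $z_j$. Integrating the Green function of a strip along a horizontal line gives $2\pi$ times the Green function of the cross-section. Therefore
$$\int_{\mathbb R}u(z(\sigma))\,d\sigma=\frac{2\pi}k\sum_j\min(\beta,\beta_j)\Big(1-\frac2\pi\max(\beta,\beta_j)\Big)\le\pi^2.\tag{11}$$

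*Step 3: averaging.* Put
$$\chi(v)=\frac{\sin\beta\cos\beta}{\pi(\sinh^2v+\sin^2\beta)},\qquad\text{so that}\quad\int_{\mathbb R}\chi=1-\frac{2\beta}\pi .$$
Direct calculation gives
$$P_{z(\sigma)}(\coth s)\le P_{z(\sigma)}(\tanh s)=\chi(\sigma-s)\cosh^2s .$$
Moreover, $\cosh^2s/\cosh^2\sigma\le e^{2|\sigma-s|}$ and
$$\chi(v)(e^{2|v|}-1)\le C\beta\Big(1+\frac{|v|}{v^2+\beta^2}\Big).$$
Hence, for all real $t\ne\pm1$,
$$\int_{-L}^L\frac{P_{z(\sigma)}(t)}{\cosh^2\sigma}\,d\sigma\le1+C\beta\big(L+\log\tfrac1\beta\big).$$
Integrate (10) over $[-L,L]$. On the left use this estimate and (6). On the right use $r^2\coth u\ge\Psi_\nu(r)-\nu^2u$ and (11). ∎

Let $\rho$ be a continuous probability density on $[0,1]$ which is positive on $(0,1)$. Define $\nu>0$ and $\mathcal E(\rho)$ by
$$\int_0^1\operatorname{arsinh}\Big(\frac{\rho\sqrt{1-x^2}}\nu\Big)\frac{dx}{1-x^2}=\frac{\pi^2}2,\qquad\mathcal E(\rho)=\int_0^1\rho\sqrt{\rho^2+\frac{\nu^2}{1-x^2}}\,dx.\tag{12}$$
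As $\nu$ grows, the first integral decreases strictly and continuously from $\infty$ to $0$. So $\nu$ is well defined.

**Theorem 5.2.** *Consider a sequence of systems with $n\to\infty$ and $\omega_n\le1$, and let $1\le k=o(n)$. Assume that*
$$\max_{j\le n-k}\Big|\frac nk\int_{\omega_j}^{\omega_{j+k}}\rho-1\Big|\to0,\qquad\sum_{j=1}^k\frac1{\omega_j}=o\Big(\frac{n^2}k\Big).\tag{13}$$
*Then, for every $p\in[0,1]$,*
$$J_{p,k}\sim(1+p)\,\pi\,\mathcal E(\rho)\,\frac{n^2}k ,$$
*and this value is asymptotically attained by cyclic damping matrices.*

*Proof.* Put $h=k/n$, and extend functions on $[0,1]$ evenly to $[-1,1]$ and by zero beyond. Let $\mu_1<\dots<\mu_m$ be any class. The first condition in (13) has the following consequences, uniformly over the classes.

- We have $\mu_{i+1}-\mu_i\ge ch$ for a constant $c>0$.
- We have $h\sum_if(\mu_i)\to\int_0^1f\rho$ for continuous $f$.
- For fixed $v\in\mathbb Z$ we have $\mu_{i+v}-\mu_i=(v+o(1))h/\rho(\mu_i)$, uniformly for $\mu_i$ in compact subsets of $(0,1)$.

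*Step 1: the lower bound.* Apply Proposition 5.1 with $\nu$ from (12). Let first $n\to\infty$ and then $\beta\to0$. Then $r(\sigma)$ tends to $\rho(\tanh\sigma)/\cosh\sigma$. Use Fatou's lemma, let $L\to\infty$ and substitute $x=\tanh\sigma$. By (12), the $\operatorname{arsinh}$ term cancels $\pi^2\nu^2$. We obtain
$$\liminf\frac k{n^2}J_{0,k}\ge\pi\mathcal E(\rho),$$
and $J_{p,k}\ge(1+p)J_{0,k}$.

*Step 2: cyclic damping with a given profile.* For $g\ge0$ in $L^2(0,1)$ and $\varepsilon>0$ put
$$\tilde g(x)=\frac2\pi\,\mathrm{p.v.}\!\int_0^1\frac{x\,g(t)}{t^2-x^2}\,dt,\qquad E_\varepsilon(g)=\frac12\int_0^1\rho^2\Big(g+\frac{1+\tilde g^2}{g+\varepsilon\rho}\Big)dx .$$
We claim that there are cyclic damping matrices with
$$\limsup\frac k{n^2}J_p(D)\le(1+p)\big(\pi E_\varepsilon(g)+C\varepsilon\big),\tag{14}$$
where $C$ depends only on $\rho$. Up to sign, $\tilde g$ is the Hilbert transform of the even extension of $g$. Hence $E_\varepsilon$ is continuous on the nonnegative functions in $L^2$. We may therefore assume that $g$ is smooth, with compact support in $(0,1)$.

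Let $I_i$ be the set of points of $[0,1]$ whose nearest frequency in the class is $\mu_i$. Take $d_i=d_i'+d_i''$, where
$$d_i'=\frac2\pi\int_{I_i}g,\qquad d_i''=\frac{4\varepsilon h}\pi\ \ (i\ge2),\qquad d_1''=\min\Big(\frac{4\varepsilon h}\pi,\mu_1\Big).$$
Split $\eta_i=\eta_i'+\eta_i''$ accordingly. Uniformly in $i$,
$$d_i'=\frac{2h}\pi\Big(\frac g\rho(\mu_i)+o(1)\Big),\qquad\eta_i'=\tilde g(\mu_i)+o(1).\tag{15}$$

Only the second relation needs an argument. Away from the support of $g$ it is the convergence of a Riemann sum. Near the support, fix an integer $v_0$. The terms with $|j-i|>v_0$ differ from the integrals over the cells $I_j$ by $O(\sum_{v>v_0}v^{-2})$ in total. The terms with $0<|j-i|\le v_0$ cancel in pairs up to $o(1)$. The principal value over the $2v_0+1$ central cells is also $o(1)$, since their union is asymptotically symmetric about $\mu_i$. Letting $v_0\to\infty$ proves (15).

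For $\eta''$ we use the Montgomery–Vaughan inequality [12]: if real numbers $\mu_i$ are $\delta$-separated, the matrix with entries $(\mu_j-\mu_i)^{-1}$ and zero diagonal has norm at most $\pi/\delta$. The corresponding matrix with entries $(\mu_j+\mu_i)^{-1}$ has norm $O(1/h)$, by Hilbert's classical inequality. Hence $\sum_i(\eta_i'')^2\le C\varepsilon^2/h$.

Whenever $d_i''=4\varepsilon h/\pi$, we have
$$\frac{1+\eta_i^2}{d_i}\le\frac{1+(\eta_i')^2}{d_i'+2\varepsilon h/\pi}+\frac{(\eta_i'')^2}{2\varepsilon h/\pi}.$$
In the remaining case $i=1$ and $d_1''=\mu_1=O(h)$. Then $|\eta_1''|\le\mu_1\sum_{j>1}d_j''(\mu_j-\mu_1)^{-2}=O(1)$, so this term is $O(1/\mu_1)$. Thus the first sum in (7) is at most
$$\frac1{h^2}\Big(\frac\pi2\int_0^1\rho^2\frac{1+\tilde g^2}{g+\varepsilon\rho}+C\varepsilon+o(1)\Big)+O(1/\mu_1).$$

The kernel of the second sum in (7) is $O(h^{-2}(i-j)^{-2})$, so $d''$ contributes at most $C\varepsilon/h^2$. For $\mu_j$ near the support of $g$, dominated convergence gives, uniformly,
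$$h^2\sum_{i\ne j}\frac{2\mu_i^2+\mu_j^2}{(\mu_i^2-\mu_j^2)^2}=\frac34\rho(\mu_j)^2\sum_{v\ne0}\frac1{v^2}+o(1)=\frac{\pi^2}4\rho(\mu_j)^2+o(1).$$
Hence $d'$ contributes $h^{-2}\big(\frac\pi2\int_0^1\rho^2g+o(1)\big)$.

Finally, $\tau\le O(1/h)+1/\mu_1$. Sum over the $k$ classes. The terms $1/\mu_1$ are negligible by (13), so (14) follows.

*Step 3: the choice of the profile.* Fix $\nu_1>\nu$. Choose a positive Lipschitz function $\rho_1\ge\rho$ so close to $\rho$ that
$$u(x)=\operatorname{arsinh}\big(\rho_1(x)\sqrt{1-x^2}/\nu_1\big)$$
satisfies $\int_0^1u/(1-x^2)\,dx<\pi^2/2$. Put
$$w(z)=\frac1\pi\int_{-1}^1\frac{u(t)}{t-z}\,dt .$$
Since $u$ is Hölder continuous on $\mathbb R$, the function $w$ is continuous on the closed upper half-plane, and $\operatorname{Im}w=u$ on $\mathbb R$. Its imaginary part is positive except at real $x$ with $|x|\ge1$. At those points $|w(x)|\le|w(1)|<\pi$.

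It follows that $\tan(w/2)$ is analytic, bounded and $O(1/|z|)$, so it belongs to the Hardy space $H^2$. Its boundary values are therefore $\tilde g+ig$, where $g$ is even, positive on $(-1,1)$ and zero elsewhere. On $(-1,1)$,
$$\frac{1+g^2+\tilde g^2}{2g}=\frac{1+|\tan(w/2)|^2}{2\operatorname{Im}\tan(w/2)}=\coth u .$$
Consequently
$$E_\varepsilon(g)\le\int_0^1\rho^2\coth u\,dx\le\int_0^1\rho\sqrt{\rho^2+\frac{\nu_1^2}{1-x^2}}\,dx .$$
Let $\varepsilon\to0$ and $\nu_1\to\nu$ in (14), and take a diagonal sequence. ∎

*Remark 5.3.* For the first $n$ modes of a uniform string we have $\omega_j=j/n$ after scaling. Then (13) holds with $\rho=1$ whenever $k\log(2k)=o(n)$, and in particular for fixed $k$. For a body of dimension $d\ge2$ that obeys Weyl's law with remainder $O(\omega^{d-1})$, it holds with $\rho=d\,x^{d-1}$ whenever $n^{1-1/d}\ll k\ll n$.

*Remark 5.4.* The constant $\pi$ in Theorem 3.1 is optimal for each $k$ and $p$. Let the $\omega_j$ be the $j/n$-quantiles of $\rho$. Then (13) holds and $k\Sigma_k/n^2\to\int\rho^2$. With $\Theta=\int_0^1\rho/\sqrt{1-x^2}\,dx$, formula (12) gives $\nu\le2\Theta/\pi^2$, and so
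$$\int\rho^2<\mathcal E(\rho)\le\int\rho^2+2\Theta^2/\pi^2 .$$
For $\rho=(a+1)(1-x)^a$ and $a\to\infty$, the ratio $\mathcal E(\rho)/\int\rho^2$ tends to $1$.

## 6 Mass–spring systems

We first consider the homogeneous $n$-mass oscillator with fixed ends, unit masses and spring constants $1/4$. Its frequencies are $\omega_j=\sin\frac{\pi j}{2(n+1)}$. Their limiting density $\rho(x)=\frac2\pi(1-x^2)^{-1/2}$ is not square integrable, and this changes the order of the optimum.

**Theorem 6.1.** *For this oscillator, as $n\to\infty$ with $1\le k\le n/\log n$,*
$$J_{p,k}\sim\frac{8(1+p)}{\pi^3}\,\frac{n^2}k\log^2\frac nk ,$$
*and cyclic damping is asymptotically optimal.*

*Proof.* Put $\ell=\log(n/k)$. For the lower bound, apply Proposition 5.1 with $\beta=\ell^{-2}$ and $L=\ell-3\log\ell$. We have $N(t)=n\int_0^t\rho+O(1)$. For $z=z(\sigma)$,
$$\int_{-1}^1P_z\rho=\frac2\pi\operatorname{Re}(1-z^2)^{-1/2}=\frac2\pi\cosh\sigma\cos\beta,\qquad\frac1{\operatorname{Im}z}\le\frac{C\cosh^2\sigma}\beta .$$
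Hence $r(\sigma)=2/\pi+O(1/\ell)$ on $[-L,L]$. Since $\coth u\ge1/u$, we have $\Psi_\nu(r)\ge2r\nu$. The choice $\nu=4L/\pi^3$ gives the lower bound.

For the upper bound, list a class in decreasing order:
$$\mu_i=\cos((i-\alpha)\Delta),\quad i=1,\dots,m,\qquad\Delta=\frac{\pi k}{2(n+1)},\quad0\le\alpha<1 .$$
Here $m\Delta\to\pi/2$, $\log m=\ell+o(1)$ and $|\mu_i-\mu_j|\asymp\Delta^2|i-j|(i+j)$. Fix $0<b<\pi/2$ and put
$$f(t)=\frac b\ell\sec^2\Big(\frac b\ell\log\frac mt\Big),\qquad d_i=\Delta^2if(i),$$
except that $d_m$ is lowered to $\mu_m$ if it exceeds $\mu_m$. On $[1,m]$ we have $f\asymp1/\ell$ and $f'(t)=O(\ell^{-2}t^{-1})$, with constants depending on $b$. By (8), all $\eta_i$ are $O(1)$.

Let $3\le i\le m/4$. Lowering $d_m$ changes $\eta_i$ by $O(1/\ell)$, so
$$-\eta_i=\sum_{j\ne i}\frac{F_i(j)}{j-i}+O(1/\ell),\qquad F_i(t)=\frac{\mu_i\Delta^2\,tf(t)\,(t-i)}{\sin((t-i)\Delta)\,\sin((t+i-2\alpha)\Delta)} .$$
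On $[1,2i]$ we have $F_i'=O(1/(\ell i))$. Pairing $j=i+v$ with $j=i-v$ shows that the terms with $j<2i$ add up to $O(1/\ell)$. For $j\ge2i$ the $j$-th term is
$$\frac{f(j)}j\big(1+O(i/j)+O(j^2\Delta^2)\big).$$
Therefore
$$-\eta_i=\int_i^m\frac{f(t)}t\,dt+O(1/\ell)=\tan\Big(\frac b\ell\log\frac mi\Big)+O(1/\ell),$$
and so
$$\frac{1+\eta_i^2}{d_i}=\frac{\ell+O(1)}{b\Delta^2i}.$$

The remaining indices contribute $O(\ell/\Delta^2+1/\mu_m)$ to the first sum in (7). By (8), the second sum is $O(\Delta^{-2})$. Since $\mu_i\ge c(m-i)\Delta$, we have $\tau=O(1/\Delta+1/\mu_m)$. Summed over the classes, the terms $1/\mu_m$ give $O(n\log(2k))=O(n^2/k)$. Thus
$$J_p\le(1+p+o(1))\frac{k\ell^2}{b\Delta^2}.$$
Letting $b\to\pi/2$ completes the proof. ∎

*Remark 6.2.* For this oscillator $\Sigma_k\asymp(n^2/k)\log(n/k)$ and $\operatorname{Tr}\Omega^{-1}=O(n^2/k)$. Hence the logarithm in (2) is necessary.

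We finally turn to grounded dampers. Let $M$ be diagonal, and let $g_1,\dots,g_n$ be the columns of the orthogonal matrix $\Phi^*M^{1/2}$. A grounded damper at the mass $a$ adds a positive multiple of $g_ag_a^*$ to $D$. Let $\Pi_I$ be the projection onto the modes with frequencies in the interval $I$.

**Theorem 6.3.** *Let $n\ge2$, $\omega_n\le1$ and $1/n\le h\le1$. Assume that $\|\Pi_Ig_a\|^2\le\kappa h$ for all $a$ and all intervals $I$ of length $3h$. Then at most $C\kappa nh\log n$ grounded dampers suffice to obtain*
$$J_p\le C\Big(\frac{n\log n}h+ph\operatorname{Tr}\Omega^{-2}\Big),$$
*where $C$ is an absolute constant.*

The proof combines random sampling, as in spectral sparsification [13], with the usual splitting into resonant and nonresonant modes. It uses the following matrix Chernoff inequality [14]. Suppose that independent positive semidefinite matrices of order at most $n$ have norms at most $\varrho$, and that their sum has mean $I$. Then the spectrum of the sum lies in $[1/2,2]$ with probability at least $1-2ne^{-1/(8\varrho)}$.

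*Proof.* Select each mass independently with probability $w=\min(1,C_0\kappa h\log n)$. Put
$$\gamma=\frac h{\log n},\qquad D=\frac\gamma w\sum_{a\text{ selected}}g_ag_a^* .$$
For $m\ge0$ let $\Pi_m$ belong to the interval $[(m-1)h,(m+2)h]$. At most $n+2$ of these projections are nonzero. For large $C_0$, the Chernoff and Markov inequalities give a selection of at most $2wn$ masses with
$$\tfrac12\gamma\Pi_m\le\Pi_mD\Pi_m\le2\gamma\Pi_m\quad\text{for all }m.\tag{16}$$
(If $w=1$, this is trivial.) In particular $A$ is stable, and we use the notation of Section 2.

For $mh\le t<(m+1)h$ let $Z=\operatorname{diag}(\Pi_m,\Pi_m)$. Let $T$ equal $(-it-A_0)^{-1}$ on $\ker Z$ and zero on $\operatorname{ran}Z$. Then
$$(I-Z)R=T-TBB^*R .$$
The modes in $\ker Z$ satisfy $|t\pm\omega_j|\ge|t-\omega_j|\ge h$. Group them into intervals of length $h$ and use the upper bound in (16). This gives
$$\|TB\|^2\le\frac{C\gamma}{h^2},\qquad\|B^*TB\|\le\frac{C\gamma\log n}h=C,$$
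$$\int_0^\infty\|T\|_F^2\le\frac{4n}h,\qquad\int_0^\infty\|B^*T\|_F^2\le\frac{4\gamma n}h .$$
By (4), $\int_0^\infty\|B^*R\|_F^2=\pi n$. Hence
$$\int_0^\infty\|(I-Z)R\|_F^2\le\frac{Cn}h,\qquad\int_0^\infty\|B^*ZR\|_F^2\le Cn .$$

Let $E=[\,0\ \ I\,]$. The lower bound in (16) gives $\|EZR\|_F^2\le\frac2\gamma\|B^*ZR\|_F^2$. Since $A^*=\operatorname{diag}(I,-I)\,A\operatorname{diag}(I,-I)$, we obtain
$$\pi J_0=\int_0^\infty\|RE^*\|_F^2=\int_0^\infty\|ER\|_F^2\le\frac{Cn}\gamma .$$
Finally $\tau\le2\gamma\operatorname{Tr}\Omega^{-2}$, and Proposition 2.2 completes the proof. ∎

*Remark 6.4.* The constant $\kappa$ is bounded if the entries of the vectors $g_a$ are $O(n^{-1/2})$ and each interval of length $3h$ contains $O(nh)$ frequencies. In terms of the budget $k=\lceil C\kappa nh\log n\rceil$, Theorem 6.3 then gives $J_0=O(k^{-1}n^2\log^2n)$. The same holds for $J_p$ if $\operatorname{Tr}\Omega^{-2}\le n/h^2$. For $k\le n/2$, Theorem 3.1 shows that no configuration of $k$ dampers achieves less than $\pi n^2/(4k)$.

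## References

1. I. Nakić, Z. Tomljanović, N. Truhar, Mixed control of vibrational systems, arXiv:1906.00503.
2. S. J. Cox, I. Nakić, A. Rittmann, K. Veselić, Lyapunov optimization of a damped system, *Systems Control Lett.* 53 (2004).
3. K. Veselić, On linear vibrational systems with one dimensional damping II, *Integral Equations Operator Theory* 13 (1990).
4. N. Truhar, K. Veselić, Damping optimization of discrete mechanical systems – rod/string model, arXiv:2505.15640.
5. J. Tambača, N. Truhar, Optimal placement and tuning of pointwise dampers for vibrating strings via a Lyapunov framework, arXiv:2606.17748.
6. M. Ugrica Vukojević, P. Goyal, Z. Tomljanović, A scalable framework for simultaneously optimizing damper positions and viscosities, arXiv:2609.01398.
7. I. Nakić, N. Truhar, A shortlist-and-greedy algorithm for damper placement in vibrational systems, arXiv:2612.29484.
8. F. T. Smith, Lifetime matrix in collision theory, *Phys. Rev.* 118 (1960).
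9. D. V. Savin, V. V. Sokolov, Quantum versus classical decay laws in open chaotic systems, *Phys. Rev. E* 56 (1997).
10. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
11. R. M. Fano, Theoretical limitations on the broadband matching of arbitrary impedances, *J. Franklin Inst.* 249 (1950).
12. H. L. Montgomery, R. C. Vaughan, Hilbert's inequality, *J. London Math. Soc.* (2) 8 (1974).
13. D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances, *SIAM J. Comput.* 40 (2011).
14. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
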